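# Nonparametric Likelihood Ratio Intervals With Fewer Than Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Owen (1985) conjectured that a moment of order higher than the first suffices for the chisquare calibration of his nonparametric likelihood ratio interval for the mean. This is false for moments of order $p<2$, and the coverage can then tend to zero along a sequence of sample sizes. This article asks how often the interval must nevertheless work. The coverage at sample size $n$ is averaged with weights $1/n$. For $1\le p\le2$, and every nominal level $\alpha$ above an absolute constant $\alpha_0<1$, the worst long run average over distributions with a finite $p$th moment is exactly $(2-2/p)\alpha$. The lower bound comes from a finite sample inequality that holds for every nondegenerate distribution with a mean. The constant $\alpha_0$ is not evaluated. For all $\alpha\ge0.7$ the worst loss of coverage is shown to be of exact order $2/p-1$. An explicit bound at every level is given for distributions attracted to a stable law with index between 1 and 2.

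## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. from a nondegenerate distribution $F_0$ with mean $\mu$. A distribution $F$ that puts weights $w_i$ on the first $n$ observations has likelihood ratio $R(F)=\prod nw_i$. The nonparametric likelihood ratio (n.l.r.) interval of Owen (1985), now called the empirical likelihood interval, consists of the means of those $F$ with $R(F)\ge c$. Its nominal level $\alpha$ is given by $-2\log c=\chi^2_{(1,\alpha)}$. Write $P_n$ for the probability that it contains $\mu$.

Owen proved that $P_n\to\alpha$ when $F_0$ has bounded support, and conjectured that some moment beyond the first would be enough. A second moment is enough (Owen, 1990). A moment of order $p<2$ is not. Values too rare to have been observed can shift $\mu$ by many standard errors, and this can recur for arbitrarily large $n$.

Can it happen at nearly all sample sizes, or does a $p$th moment force the interval to work some of the time? The failures come in stretches $m\le n\le N$ with $N/m$ large, so the natural way to count is on the scale of $\log n$. Define

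$$A_p(\alpha)=\inf_{F_0:\ E|X_1|^p<\infty}\ \liminf_{N\to\infty}\ \frac1{\log N}\sum_{n=1}^N\frac{P_n}{n}.$$

We show that there is an absolute constant $\alpha_0<1$ such that

$$A_p(\alpha)=(2-2/p)\,\alpha\qquad\text{for }1\le p\le2,\quad\alpha_0\le\alpha<1 .$$

At these levels a moment higher than the first guarantees a positive share of the nominal coverage, and a first moment guarantees none.

Behind this is an inequality that assumes only a mean. Measure the error of the sample mean by $\delta_n=(E|\overline X_n-\mu|^{1/2})^2$. For $\alpha\ge\alpha_0$ and all $m\le N$,

$$\sum_{n=m}^N\frac{P_n}{n}\ \ge\ 2\alpha\log\frac{\delta_m}{\delta_N}-C, \tag{1}$$

where $C$ is absolute. Apart from this constant, each halving of the error brings with it as much coverage as two doublings of $n$ at the nominal level.

Section 2 constructs a scale for the sample sum. Section 3 proves (1), and section 4 evaluates $A_p$. Section 5 gives a bound at all levels under stable attraction. Section 6 discusses M-estimates and the restriction on $\alpha$.

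Earlier work on likelihood intervals without a variance makes assumptions about the tails. Peng (2004) fits Pareto tails and recovers a chisquare limit under second order regular variation. When a lower bound for the data is known, a one-sided likelihood ratio is a valid p-value. This was conjectured by Wang and Zhao (2003) and has recently been settled; see Vlassis and Thomas (2026) and Zhu and Duchi (2026). For Student's statistic, Logan, Mallows, Rice and Shepp (1973) found the limits under stable attraction, and Giné, Götze and Mason (1997) determined when the limit is standard normal.

By Bahadur and Savage (1956), no bounded interval has a positive guaranteed coverage at any one $n$. Inequality (1) escapes their argument because contamination that moves $\mu$ also keeps $\delta_N$ from becoming small. Errors in the central limit theorem were summed with weights $1/n$ by Friedman, Katz and Koopmans (1966), and limit theorems in logarithmic density are studied by Berkes and Dehling (1993). The scale in section 2 is a relative of those of Klass (1976) and Pruitt (1981).

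## 2. A scale for the sample sum

Take $\mu=0$, and put $t=-\log c$ and $z=\sqrt{2t}$. Then $1-\alpha=2\overline\Phi(z)$, where $\overline\Phi$ is the standard normal upper tail. For $a>0$ let $Y_i=X_i/a$ and

$$\ell(\lambda)=\sum_{i=1}^n\log(1+\lambda Y_i),$$

with $\log x=-\infty$ for $x\le0$. By the usual Lagrange duality (Owen, 1990), the interval covers 0 if and only if $\sup_\lambda\ell(\lambda)\le t$. The function $\ell$ is concave, and $\ell(\lambda)\le\lambda\sum Y_i$.

Let $Y=X/a$ be a generic observation. Let $U$ be $Y$ Winsorized to $[-1,1]$. Let $W$ be $Y$ Winsorized to $[-l,r]$, where $l,r>0$ are chosen so that

$$l+r=1,\qquad EW=0 .$$

Such a choice exists by the intermediate value theorem, and it is unique unless $W=Y$ a.s. Define

$$s=EW^2,\qquad b=E|U-W|,\qquad q=E(|Y|^{1/2}-1)_+,\qquad H=s+b+2q .$$

These measure balanced noise, drift and distant mass. Let $\pi_+=P(Y>r)$, $\pi_-=P(Y<-l)$ and $J=\pi_+\pi_-/(\pi_++\pi_-)$, with $0/0=0$.

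All of these are regarded as functions of $v=\log a$, and a dot denotes $d/dv$. Finally put

$$\omega=\frac sH,\qquad\gamma=1+\frac{s-q}{H},\qquad\Lambda(v)=\int_0^\infty e^{-x}\,(1-\omega(v-x))\,dx .$$

Note that $1/2\le\gamma\le1+\omega\le2$.

**Lemma 1**

The functions $H$ and $\omega$ are locally absolutely continuous, $J\le s$, and almost everywhere

$$\dot H=-\gamma H,\qquad\dot\omega=2J/H-(2-\gamma)\omega\le2\omega . \tag{2}$$

Moreover

$$E|W|^3+\tfrac32(b+2q)\le\tfrac92H\Lambda . \tag{3}$$

**Proof:** The Cauchy–Schwarz inequality gives $J\le r^2\pi_++l^2\pi_-\le s$.

Let $x_+=ar$ and $x_-=al$. The condition $EW=0$ says that $E(X-x_+)_+$ and $E(-X-x_-)_+$ have a common value $B$. While $B>0$, both $x_\pm$ are nondecreasing in $a$. They sum to $a$, so they are Lipschitz. Differentiating from the right in $a$ gives $-B'=\pi_+x_+'=\pi_-x_-'$ and $x_+'+x_-'=1$ almost everywhere. Hence

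$$B'=-J,\qquad(E|aW|^k)'=kJ\,(x_+^{k-1}+x_-^{k-1}),\quad k=2,3 .$$

These equations hold trivially once $B=0$. Since $ab=2B-E(|X|-a)_+$, we obtain

$$\dot s=2J-2s,\qquad\dot b=-b-2J+P(|Y|>1),\qquad2\dot q=-q-P(|Y|>1).$$

The sum is $\dot H=-(2s+b+q)=-\gamma H$, and (2) follows.

Let $G=b+2q=(1-\omega)H$. The last display shows that $2J\le-\dot G$. Also $H(v-x)\le e^{2x}H(v)$, because $\gamma\le2$. The case $k=3$ and an integration by parts give

$$E|W|^3\le3\int_0^\infty e^{-3x}J(v-x)\,dx\le-\tfrac32G(v)+\tfrac92\int_0^\infty e^{-3x}G(v-x)\,dx .$$

The last integral is at most $H\Lambda$. ∎

By (2), $H$ decreases strictly from $\infty$ to 0. We also record that

$$|EU|\le b,\qquad EU^2\le s+2b\le2H,\qquad E(|Y|^{1/2};|Y|>1)\le q+EU^2\le2H . \tag{4}$$

One of $l$ and $r$ is at least $1/2$. If it is $l$, then

$$P(Y<-\tfrac12)\le4s,\qquad EU=b-2E(W-U)_+\ge b-4s . \tag{5}$$

**Lemma 2**

Let $K\ge1$. If $nH\le2K$, then $E|\sum Y_i|^{1/2}$ and $E(\sum|Y_i-W_i|)^{1/2}$ are bounded by a constant depending only on $K$. If $nH\ge1$, then $E|\sum Y_i|^{1/2}$ is bounded below by a positive absolute constant.

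**Proof:** The upper bounds follow from (4), the definition of $b$ and the subadditivity of the square root.

For the lower bound, suppose that $\eta=E|\sum Y_i|^{1/2}\le1/4$, and let $\phi$ be the characteristic function of $Y$. For $0\le\theta\le1$,

$$|1-\phi(\theta)^n|\le E\min\Big(2,\theta\big|\textstyle\sum Y_i\big|\Big)\le2\eta\le\tfrac12 .$$

Taking the continuous logarithm gives $n|1-\phi|\le n|\log\phi|\le2|1-\phi^n|$.

Integrate the resulting bound for $n(1-\operatorname{Re}\phi)$ against $\theta^{-3/2}d\theta$ on $(0,1)$. This yields $nQ\le C\eta$, where $Q=E\min(Y^2,|Y|^{1/2})$. The imaginary part at $\theta=1$ yields $n|E\sin Y|\le C\eta$.

Now $|EU-E\sin Y|\le2Q$, both $s$ and $q$ are at most $Q$, and $b\le|EU|+4s$ by (5) or its mirror image. Therefore $1\le nH\le C\eta$. ∎

## 3. Coverage of the mean, summed over sample sizes

Throughout this section $K$ is a large constant, and the scale is matched to the sample size by

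$$K\le nH\le2K . \tag{6}$$

In the lemmas, $C$ denotes absolute constants that do not depend on $K$. No threshold depends on $F_0$ or $n$.

There are three situations. In the first there is plenty of balanced noise.

**Lemma 3**

If (6) holds and $ns\ge1$, then $1-P_n\le3e^{-ns/35}+\epsilon_K(t)$, where $\epsilon_K(t)$ depends only on $K$ and $t$ and tends to 0 as $t\to\infty$.

**Proof:** By the Chernoff and Bernstein inequalities, outside an event of probability $3e^{-ns/35}$ we have $\sum W_i^2\ge ns/2$ and $|\sum W_i|\le ns/4$. For $\lambda>0$ with $1+\lambda Y>0$,

$$\frac{Y}{1+\lambda Y}\le\frac{W}{1+\lambda W}+\frac{|Y-W|}{1+\lambda r}\le W+\frac{|Y-W|-\lambda W^2}{1+\lambda r}.$$

Put $Z=\sum|Y_i-W_i|$. Wherever $\ell$ is finite it follows that

$$(1+\lambda r)\,\ell'(\lambda)\le(1-\lambda)ns/4+Z .$$

Thus the maximum over $\lambda\ge0$ occurs at some $\lambda\le1+4Z$. Since $|\sum Y_i|\le K+Z$, that maximum is at most $(1+4Z)(K+Z)$. The same holds for $\lambda\le0$. Lemma 2 bounds $EZ^{1/2}$, and Markov's inequality finishes the proof. ∎

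In the second situation there is little balanced noise. The interval may still cover, if one observation falls on the side opposite to the drift. Put $\omega_0=150/K$.

**Lemma 4**

Let $K$ be sufficiently large, and $t$ sufficiently large given $K$. If (6) holds and $\omega<\omega_0$, then $P_n\ge4(3J-q)_+/H$.

**Proof:** We may assume that $q<3J$ and $l\ge1/2$. Then $ns\le300$ and $q\le3s$. Let $\pi_0=P(-16\le Y<-1/2)$. Since $P(|Y|>16)\le q/3$ and $J\le\pi_-$, we have

$$3J-q\le3\pi_0 .$$

Also $n\pi_0\le1200$ by (5).

Consider any $n-1$ of the observations. By (5), $EU\ge H-11s$, and $H\le b+7s\le8$. So the sum of their $U$ values has mean at least $K-3308$. By (4) its variance is at most $4K$. Furthermore

$$E\Big(\sum(U_j-Y_j)_+\Big)^{1/2}\le n(q+4s)\le2100 .$$

For large $K$ the sum of their $Y$ values is therefore at least 16 with probability at least $3/4$. For large $t$, by Lemma 2, it is at most $t/2$ with probability at least $3/4$.

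Let $E_i$ be the event that $-16\le Y_i<-1/2$ and $16\le\sum_{j\ne i}Y_j\le t/2$. Then $P(E_i)\ge\pi_0/2$. On $E_i$ we have $0\le\sum Y_j\le t/2$, and $\ell(\lambda)=-\infty$ for $\lambda\ge2$. Hence $\sup\ell\le t$ on $E_i$.

The number of $E_i$ that occur is at most a binomial $(n,\pi_0)$ variable. The second moment inequality gives, for large $K$,

$$P_n\ge\frac{(n\pi_0/2)^2}{n\pi_0+(n\pi_0)^2}\ge\frac{K\pi_0}{4804\,H}\ge\frac{12\pi_0}{H}.\qquad∎$$

In the third situation the sum is nearly normal. Here we need an error that is linear in $\Lambda$, with a small coefficient.

We use Theorem 2.3 of Jing, Shao and Wang (2003). If the $g_i$ are independent with mean zero, and $\Gamma=\sum E|g_i|^3/(\sum Eg_i^2)^{3/2}$, then

$$P\left(\frac{\sum g_i}{(\sum g_i^2)^{1/2}}\ge x\right)\le\overline\Phi(x)\big(1+C(1+x)^3\Gamma\big),\qquad0\le x\le\Gamma^{-1/3}. \tag{7}$$

**Lemma 5**

Suppose that (6) holds, $K\ge2$ and $z\ge1$. With $\kappa=K\Lambda$,

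$$P_n\ge\alpha-C\kappa\,(z^{-1}+\kappa^{1/7}).$$

**Proof:** We may assume that $\kappa$ is below a small absolute constant. It is enough to show that

$$P\Big(\sup_{\lambda\ge0}\ell>t\Big)\le\overline\Phi(z)+C\kappa/z\qquad\text{for }1\le z\le\kappa^{-1/7}. \tag{8}$$

Larger $z$ are then handled by monotonicity, since $\overline\Phi(\kappa^{-1/7})\le C\kappa^{8/7}$. Negative $\lambda$ are handled by symmetry. In the range of (8) the quantity $\epsilon=z^3\kappa$ is small, and $\epsilon^2\le\kappa/z$.

By (3), $\omega\ge1-3\Lambda\ge1/2$, so $ns\ge1$. Put

$$y=zY/\sqrt{ns},\qquad u=zW/\sqrt{ns},\qquad d=y-u,$$

and rescale $\lambda$ so that $\ell(\lambda)=\sum\log(1+\lambda y_i)$. The function $\min(x,\sqrt x)$ is subadditive and is at most $3(\sqrt{1+x}-1)$. So (3) and (6) give

$$Eu=0,\quad nEu^2=z^2,\quad nE|u|^3\le9\epsilon,\quad nE\min(|d/z|,|d/z|^{1/2})\le n(b+3q)\le9\kappa. \tag{9}$$

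Call an observation *large* if $|u|>1/20$ or $|d|>1/20$. By (9), $nP(\text{large})\le C\epsilon$.

*Reduction to $\lambda\le2$.* Suppose $\ell$ exceeds $t$ for some $\lambda>2$, but not on $[0,2]$. Then $\ell'(2)\ge0$, and so

$$t\ge\ell(2)-2\ell'(2)=\sum D(2y_i),\qquad D(x)=\log(1+x)-\frac{x}{1+x}.$$

The function $D$ increases as $x$ moves away from 0 in either direction, and $D(x)\ge0.4x^2$ for $|x|\le0.1$. Also $u$ lies between 0 and $y$. It follows that

$$z^{-2}\sum u_i^2\,1\{|u_i|\le1/20\}\le1/3 .$$

By (9) the left side has mean at least $2/3$, and the second moments of its terms sum to at most $\kappa$. The exponential lower tail bound for sums of nonnegative variables shows that this event has probability at most $e^{-1/(18\kappa)}\le C\kappa/z$.

*No large observation.* Let $g=y+3|y|^3$ if the observation is not large, and $g=0$ if it is. Separating the two cases in (9) gives

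$$nE|g-u|\le C\epsilon,\qquad nE|g|^3\le C\epsilon,\qquad nEg^2\ge z^2-C\epsilon .$$

Thus $n|Eg|\le C\epsilon$, and the centered variables $\tilde g_i=g_i-Eg$ have $\Gamma\le C\kappa$. For an observation that is not large, and $0\le\lambda\le2$,

$$\log(1+\lambda y)\le\lambda y-\frac{\lambda^2y^2}2+\frac{\lambda^3|y|^3}3\le\lambda g-\frac{\lambda^2g^2}2\le\lambda\tilde g-\frac{\lambda^2\tilde g^2}2+3|Eg| .$$

If no observation is large, then $\sup_{[0,2]}\ell\le T_+^2/2+C\epsilon$, where $T=\sum\tilde g_i/(\sum\tilde g_i^2)^{1/2}$. By (7), this bound exceeds $t$ with probability at most

$$\overline\Phi\big(\sqrt{z^2-C\epsilon}\big)(1+C\epsilon)\le\overline\Phi(z)(1+C\epsilon)\le\overline\Phi(z)+C\kappa/z .$$

*Some large observation.* Two or more are large with probability at most $C\epsilon^2\le C\kappa/z$. Suppose only the $i$th is large and $\sup_{[0,2]}\ell>t$. Then either $\log(1+2|y_i|)>t/2$, or the other observations contribute more than $t/2$.

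In the first case $|y_i|/z>z^3/64$. By (9) this happens for some $i$ with probability at most $C\kappa/z$.

In the second case the statistic $T$ formed from the other observations exceeds $z/2$. It is independent of the $i$th observation. Since (9) forces $n\ge(9\kappa)^{-2}$, it still has $\Gamma\le C\kappa$. By (7) the total probability is at most $C\epsilon\,\overline\Phi(z/2)\le C\kappa/z$. This proves (8). ∎

The three estimates can now be combined.

**Theorem 1**

There are absolute constants $\alpha_0<1$ and $C$ such that, for every nondegenerate $F_0$ with a finite mean, every $\alpha\in[\alpha_0,1)$ and all $1\le m\le N$,

$$\sum_{n=m}^N\frac{P_n}n\ge2\alpha\log\frac{\delta_m}{\delta_N}-C .$$

**Proof:** Define $a_n$ by $nH=K$, and let $v$ range over $[\log a_m,\log a_N]$. Integrals in $v$ are over this range. Let $P(v)$ be the coverage at sample size $\lceil K/H(v)\rceil$, which satisfies (6).

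Choose $K$ large, and then $\alpha_0\ge0.7$ close to 1. We claim that for $\alpha\ge\alpha_0$,

$$P\ \ge\ \begin{cases}4(3J-q)_+/H,&\omega<\omega_0,\\ 0.9,&\omega_0\le\omega<1/4,\\ \alpha-\Lambda/8,&\omega\ge1/4 .\end{cases} \tag{10}$$

The first line is Lemma 4. The second follows from Lemma 3, since $ns\ge150$ and $3e^{-150/35}<0.05$. For the third there are two cases. If $\Lambda\le K^{-9}$, the error in Lemma 5 is at most $C(K/z+K^{-1/7})\Lambda\le\Lambda/8$. Otherwise Lemma 3 gives

$$1-P\le3e^{-K/140}+\epsilon_K(t)\le K^{-9}/8\le\Lambda/8 .$$

We show next that $f=\gamma P-2\alpha(\gamma-1)$ satisfies $\int f\,dv\ge-1$.

Consider first the set where $\omega<\omega_0$. The derivative of $\min(\omega,\omega_0)$ is $\dot\omega\,1\{\omega<\omega_0\}$ almost everywhere, and $2-\gamma\ge2/3$ on this set. Integrating (2) gives

$$\int_{\omega<\omega_0}\omega\,dv\le\int_{\omega<\omega_0}\frac{3J}H\,dv+\tfrac32\omega_0 .$$

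Now $\gamma-1=\omega-q/H$, and $\gamma P\ge2(3J-q)_+/H$ by (10). Therefore

$$\int_{\omega<\omega_0}f\,dv\ge-3\omega_0\ge-\tfrac12 .$$

On the remaining set, (10) gives

$$f\ge\tfrac12(1-\omega)-\tfrac14\Lambda\,1\{\omega\ge1/4\}. \tag{11}$$

Indeed, if $\omega<1/4$ then $\gamma\le5/4$ and $f\ge1/2$. If $\omega\ge1/4$ then $f\ge\alpha(2-\gamma)-\Lambda/4$.

Let $h=(1-\omega)1\{\omega\ge\omega_0\}$. We claim that $\omega(v)\ge1/4$ implies

$$\Lambda(v)\le2\int_0^\infty e^{-x}h(v-x)\,dx . \tag{12}$$

Let $x_1$ be the least $x>0$ with $\omega(v-x)=\omega_0$. If there is none, (12) is clear. Since $\dot\omega\le2\omega$ and $e^2\omega_0<1/4$, we have $x_1>1$, and $h(v-x)\ge3/4$ for $x_1-1\le x\le x_1$. That interval contributes at least $e^{-x_1}$ to the integral in (12). The values $x>x_1$ contribute at most $e^{-x_1}$ to $\Lambda$. This proves (12).

By (12) and Fubini's theorem, $\int_{\omega\ge1/4}\Lambda\,dv\le2\int h\,dv+2$. With (11) this gives $\int_{\omega\ge\omega_0}f\,dv\ge-1/2$. Hence $\int f\,dv\ge-1$.

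Finally substitute $x=K/H$, so that $dx/x=\gamma\,dv$. The inequality $\int f\,dv\ge-1$ becomes

$$\int_m^NP_{\lceil x\rceil}\frac{dx}x\ge2\alpha\log\frac{a_m/m}{a_N/N}-1 .$$

The left side is at most $1+\sum_{n=m}^NP_n/n$. By Lemma 2, $n\delta_n/a_n$ lies between two positive absolute constants, because $K$ is now fixed. ∎

## 4. N.l.r. intervals under a moment condition

A $p$th moment forces $\delta_N$ to decrease at a known rate, and Theorem 1 converts the rate into coverage. Nothing is lost in the conversion.

**Theorem 2**

Let $1\le p\le2$.

(a) If $\alpha_0\le\alpha<1$, then $A_p(\alpha)=(2-2/p)\alpha$.

(b) There is an $F_0$ with a finite $p$th moment for which $(\log N)^{-1}\sum_{n\le N}P_n/n\to(2-2/p)\alpha$ for every $\alpha\in(0,1)$.

(c) There is an absolute constant $C$ such that, for $0.7\le\alpha<1$,

$$\alpha\,(2/p-1)\le\alpha-A_p(\alpha)\le C\,(2/p-1).$$

**Proof:** The inequality of von Bahr and Esseen (1965) states that $E|\sum_{i\le N}(X_i-\mu)|^p\le2NE|X_1-\mu|^p$. Hence $\delta_N=O(N^{1/p-1})$ and $a_N=O(N^{1/p})$. Theorem 1 with $m=1$ gives the lower bound in (a).

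For $\alpha\ge0.7$ we have $z\ge1$. With $K$ fixed, Lemma 5 gives $P(v)\ge\alpha-C\Lambda(v)$ throughout $[\log a_1,\log a_N]$. Over this range

$$\int\Lambda\,dv\le1+\int(2-\gamma)\,dv=1+2\log\frac{a_N}{a_1}-\log N\le(2/p-1)\log N+O(1).$$

Integrating the bound for $P$ against $\gamma\,dv$ proves the right half of (c). The rest of (a) and (c) follows from (b).

For (b) with $p=2$, any nondegenerate bounded $F_0$ will do. For $p<2$ let $y_k=e^{k^2}$. Let $X=y_k$ with probability $k^{-2}y_k^{-p}$ for $k\ge1$, and let $X=0$ otherwise. Then $EX^p<\infty$.

For $y_k^p\le n<y_{k+1}^p$ write $n=y_k^pe^{2k\theta}$. The following limits, as $k\to\infty$, are uniform for $\theta$ in compact subsets of $(0,p)$ that exclude $2p-2$.

First, $nP(X>y_k)\to0$, so we may replace each $X_i$ by $X_i'=X_i1\{X_i\le y_k\}$. These have variance $\sigma^2\sim k^{-2}y_k^{2-p}$ and mean $\mu-\beta$, where $\beta=y_{k+1}^{1-p}e^{o(k)}$. Hence

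$$\frac{y_k}{\sigma\sqrt n}\to0,\qquad\frac{n\beta^2}{\sigma^2}=\exp\{2k(\theta-2p+2)+o(k)\}.$$

Put $Y_i=(X_i'-\mu)/(\sigma\sqrt n)$. Then $\max|Y_i|\to0$ and $\sum Y_i^2\to1$ in probability. By Lindeberg's theorem, $\sum Y_i+\sqrt n\beta/\sigma$ is asymptotically standard normal. Taylor expansion gives

$$\ell(\lambda)=\lambda\sum Y_i-\lambda^2/2+o_p(1)$$

uniformly for bounded $\lambda$.

If $\theta<2p-2$, concavity shows that $2\sup\ell\to\chi^2_{(1)}$ in distribution, so $P_n\to\alpha$. If $\theta>2p-2$, then $\ell(-1)\to\infty$ in probability, so $P_n\to0$. The weighted average of $P_n$ over the $k$th block therefore tends to $\alpha(2p-2)/p$. That block has logarithmic length $p(2k+1)=o(\log n)$, and (b) follows. ∎

In this example the unweighted averages of $P_n$ have lower limit zero whenever $p<2$. No positive bound is possible for such averages.

## 5. N.l.r. intervals under stable attraction

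When the tails vary regularly no averaging is needed, and every level can be treated. The factor $2-2/p$ appears again.

**Theorem 3**

Let $F_0$ be in the domain of attraction of a stable law of index $p\in(1,2)$, and let $\rho=\lim P(\overline X_n>\mu)$. For every $c\in(0,1)$,

$$\liminf_{n\to\infty}P_n\ \ge\ 1-\rho\,c^{p(1-\rho)}-(1-\rho)\,c^{p\rho}\ \ge\ (2-2/p)(1-c).$$

**Proof:** The numbers $\beta=p\rho$ and $\beta'=p(1-\rho)$ lie in $(0,1]$. The second inequality follows from $1-c^\beta\ge\beta(1-c)$ and $\beta\beta'\ge\beta+\beta'-1$.

For the first, take $\mu=0$. The normalized partial sum process converges to a strictly stable Lévy process $Z$ (Skorokhod, 1957). Let $x_j$ be the jumps of $Z$ on $[0,1]$, and put

$$\ell_\infty(\lambda)=\lambda Z_1+\sum_j\{\log(1+\lambda x_j)-\lambda x_j\},\qquad L=\sup_{\lambda\ge0}\ell_\infty(\lambda).$$

By Karamata's theorem, the normalized observations of size below $\epsilon$ have a limiting expected sum of squares $O(\epsilon^{2-p})$. So the ranked positive and negative observations converge in distribution as square summable sequences, jointly with their sum.

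The formula for $\ell_\infty$, with values in $[-\infty,\infty)$, is jointly continuous in $\lambda$ and these arguments. Also $\ell_\infty(\lambda)\to-\infty$, because $\sum|x_j|=\infty$. Concavity then confines the maximization locally to a compact interval, and $\sup_{\lambda\ge0}\ell\to L$ in distribution. By symmetry it suffices to prove

$$P(L>t)\le\rho\,e^{-\beta't},\qquad t>0. \tag{13}$$

We may suppose that $Z$ has jumps of both signs. Otherwise add $\epsilon$ times an independent symmetric stable process of index $p$. As $\epsilon\to0$, $\ell_\infty$ converges pointwise and $\rho$ converges, so (13) passes to the limit.

Let $\zeta$ be the time of the first jump of $Z$ that is at most $-1$. Delete all such jumps from $Z$, and define

$$\xi_\tau=Z_\tau+\sum_{u\le\tau}\{\log(1+\Delta Z_u)-\Delta Z_u\},\qquad V_\tau=Z_\tau-\sum_{u\le\tau}\frac{(\Delta Z_u)^2}{1+\Delta Z_u}.$$

The Lévy process $(\xi,V)$ is independent of $\zeta$. By scaling, $(\ell_\infty(\lambda),\lambda\ell_\infty'(\lambda))$ on $\{\ell_\infty(\lambda)>-\infty\}$ is distributed as $(\xi_\tau,V_\tau)$ on $\{\tau<\zeta\}$, where $\tau=\lambda^p$.

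Let $f\ge0$ be continuous with compact support in $(0,\infty)$. A concave function rises through each level at most once, so

$$\int f(t)P(L>t)\,dt=E\int_0^\infty f(\ell_\infty)(\ell'_\infty)_+\,d\lambda=\frac1p\int_0^\infty E\{f(\xi_\tau)(V_\tau)_+;\tau<\zeta\}\frac{d\tau}\tau . \tag{14}$$

We now use the argument for the expected maximum of a random walk in Kac (1954). Fix a mesh $h$ and let $M_k=\max_{0\le j\le k}V_{jh}$. The difference $M_k-M_{k-1}$ vanishes unless $V_{kh}>0$. In that case $M_k$ is the first increment of $V$ plus the largest partial sum, possibly empty, of the next $k-1$ increments. Exchangeability of the increments gives

$$E\{f(\xi_{kh})(M_k-M_{k-1});kh<\zeta\}=k^{-1}E\{f(\xi_{kh})(V_{kh})_+;kh<\zeta\}.$$

Sum over $kh\le T$, let $h\to0$ with $T/h$ an integer, and then let $T\to\infty$. Write $\overline V$ and $\overline\xi$ for the running maxima. The sums on the left converge pathwise to a Stieltjes integral against $\overline V$, as one sees by approximating the integrand uniformly by right continuous step functions. They are dominated by a multiple of $\overline V_T$, which is integrable because the jumps of $V$ are less than 1. Applying Fatou's lemma on the right shows that (14) is at most

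$$p^{-1}E\int_{[0,\zeta)}f(\xi_\tau)\,d\overline V_\tau .$$

The process $\xi-V$ is nondecreasing. Hence $\overline V-V\ge\overline\xi-\xi$ and $d\overline V\le d\overline\xi$. At a jump $\Delta V=1-e^{-\Delta\xi}$. Since $1-e^{-x}$ has slope at most 1 for $x\ge0$, we also get $\Delta\overline V\le1-e^{-\Delta\overline\xi}$. Thus (14) is at most $p^{-1}\int f\,d\nu$, where

$$\int f\,d\nu=E\int_{[0,\zeta)}f(\overline\xi)\,d\overline\xi^{\,\mathrm{cont}}+E\sum_{\tau<\zeta}f(\overline\xi_\tau)\big(1-e^{-\Delta\overline\xi_\tau}\big).$$

The process $\xi$ killed at $\zeta$ is the Lamperti-stable process $\xi^*$ of Caballero and Chaumont (2006). Its ascending ladder height subordinator has Laplace exponent proportional to

$$\Psi(\theta)=\Gamma(p+\theta)/\Gamma(\beta'+\theta),$$

by Proposition 1 and Theorem 1 of Kuznetsov and Pardo (2013). Let $d$ and $\Pi$ be the drift and Lévy measure corresponding to $\Psi$. The compensation formula gives

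$$\int e^{-\theta t}\,\nu(dt)=\frac{d+\int e^{-\theta x}(1-e^{-x})\,\Pi(dx)}{\Psi(\theta)}=\frac{\Psi(\theta+1)-\Psi(\theta)}{\Psi(\theta)}=\frac{\beta}{\beta'+\theta}.$$

Therefore $\nu(dt)=\beta e^{-\beta't}dt$. This proves (13) for almost every $t$, and right continuity gives it for all $t$. ∎

For example, let $p=3/2$ and $\alpha=0.95$. The asymptotic coverage is at least $0.76$ when the two tails are equally heavy, and at least $0.69$ when only one is heavy.

## 6. Final remarks

The results carry over to M-estimates by the reduction in section 4 of Owen (1985). Let $\psi(x,\tau)$ be continuous and strictly decreasing in $\tau$, and suppose that $\int\psi(x,\tau)\,dF(x)=0$ has a root for every $F$ supported on the sample. Let $\tau_0$ satisfy $E\psi(X_1,\tau_0)=0$. The n.l.r. interval contains $\tau_0$ exactly when the interval for the mean of $\psi(X_i,\tau_0)$ contains 0. The theorems therefore apply with their conditions placed on $\psi(X_1,\tau_0)$, which need not be bounded.

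The constant $\alpha_0$ produced by the proof is extremely close to 1, and the exact formula for $A_p(\alpha)$ is not established here at conventional levels such as $0.95$. At those levels we have the upper bound $(2-2/p)\alpha$, the order of the loss in Theorem 2(c), and Theorem 3. Whether $A_p(\alpha)=(2-2/p)\alpha$ for every $\alpha$ remains open.

Theorem 1 does not tell the user whether the sample size at hand is one of the good ones. By the argument of Bahadur and Savage, the data cannot reveal this either.
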